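\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\Th}{\Theta}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Turnpike Property of Generic Stochastic Linear-Quadratic Optimal Control Problems with Regime Switching, without Stabilizability}
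\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study homogeneous stochastic linear-quadratic problems with positive definite weights, switched by a finite Markov chain with positive transition rates. The known turnpike theorems for such problems require mean-square stabilizability. We replace it by a weaker hypothesis, and prove that this hypothesis holds for all coefficients outside a proper algebraic set. Under it, the finite-horizon optimal pairs approach the unique overtaking optimal pair. The form of the estimate depends on the infimum $\mu$ of the mean-square growth rates attainable by feedback. For $\mu<0$ we recover the known estimate, with an explicit exponent that cannot be improved in general. For $\mu=0$ the mean-square error in the middle of a horizon of length $T$ is $O(1/T)$, and this order is exact for almost all weights and initial states. For $\mu>0$ the error is exponentially small relative to the growth $e^{\mu s}$ of the state. In the last two cases the hypothesis requires the control to enter the diffusion, and the turnpike does not depend on the weights. Examples show that the turnpike property can fail on the exceptional set.

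\medskip
\noindent{\bf Keywords.} Turnpike property, regime switching, linear-quadratic control, non-stabilizable system, Riccati equation, overtaking optimality, genericity.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93E15, 93E20.

\section{Introduction}

Fix a complete probability space carrying a scalar Brownian motion $W$ and an independent Markov chain $\alpha$ on $\cM=\{1,\dots,m_0\}$, $m_0\ge1$. The generator $(\lambda_{ij})$ of $\alpha$ satisfies $\lambda_{ij}>0$ for $i\ne j$. Let $\mathbb F$ be the augmented filtration of $(W,\alpha)$. Given $A,C:\cM\to\R^{n\times n}$ and $B,D:\cM\to\R^{n\times m}$, the \emph{state equation} is
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=\big[A(\alpha(s))X(s)+B(\alpha(s))u(s)\big]ds+\big[C(\alpha(s))X(s)+D(\alpha(s))u(s)\big]dW(s),\\
&X(0)=x,\qquad \alpha(0)=i .
\end{aligned}\right.
\end{equation}
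Controls are taken from the space $\mathscr U$ of $\mathbb F$-progressively measurable $\R^m$-valued processes with $\E\int_0^T|u|^2ds<\infty$ for all $T<\infty$. The \emph{cost functional} is
\[
J_T(x,i;u)=\E\int_0^T\big(\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}\big)ds,
\]
where the weights $Q,S,R$ are evaluated at $\alpha(s)$ and satisfy the following assumption.

\medskip
\noindent{\bf(H1)} The symmetric matrix $\begin{pmatrix}Q(i)&S(i)^\top\\ S(i)&R(i)\end{pmatrix}$ is positive definite for every $i\in\cM$.

\medskip
\noindent{\bf Problem (LQ)$_T$.} Given $(x,i)$, minimize $J_T(x,i;u)$ over $u\in\mathscr U$.

\medskip
Under (H1) this problem has a unique optimal pair $(\bar X_T,\bar u_T)$ on $[0,T]$. The data do not depend on time, so starting at time $0$ is no restriction. A turnpike theorem compares this pair with a pair $(\bar X_\infty,\bar u_\infty)$ that does not depend on $T$. We let the latter start from $(x',i)$ and write
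\[
\Err_T(s)=\E\big(|\bar X_T(s)-\bar X_\infty(s)|^2+|\bar u_T(s)-\bar u_\infty(s)|^2\big).
\]
Mei, Wang and Yong \cite{MWY} proved that if (H1) holds and \eqref{state} is mean-square stabilizable, then for some $K,\delta>0$,
\begin{equation}\label{old}
\Err_T(s)\le Ke^{-\delta s}\big(|x-x'|^2+e^{-2\delta(T-s)}|x|^2\big),\qquad 0\le s\le T.
\end{equation}
Here $(\bar X_\infty,\bar u_\infty)$ is the optimal pair of the infinite-horizon problem.

Turnpike theory comes from the study of economic growth \cite{vN,DSS,Rad}; see \cite{CHL} for its place in optimal control. For continuous-time stochastic linear-quadratic (LQ) problems it starts with Sun, Wang and Yong \cite{SWY}. Later work treats mean-field terms \cite{SY}, periodic coefficients under detectability \cite{SYZ}, ergodic limits \cite{JJSY}, and mean-field problems and games with switching \cite{MRW,LWZ}. Hu, Li, Wang and Xiong \cite{HLWX} recently allowed indefinite weights. Each of these stochastic results assumes mean-square stability or stabilizability. Sun and Yuan \cite{SunYuan} dispense with stabilizability for deterministic systems, and obtain a steady turnpike for a restricted set of initial states.

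With noise in the input, stabilizability is a real restriction: for $m\le n$ it fails on a nonempty open set of coefficients. The infinite-horizon cost may then be infinite for every control. The closest earlier observation we know of is in Athans, Ku and Gershwin \cite{AKG}. For a scalar discrete-time system with random parameters, they found a threshold beyond which the Riccati iterates diverge although the optimal gains have a limit.

We show that a turnpike persists beyond this threshold for generic systems of any dimension. Let $\mu$ be the infimum of the mean-square growth rates of the closed loops of \eqref{state}, so that stabilizability means $\mu<0$. We call the system \emph{nondegenerate} if a certain eigenvalue problem of Riccati type has a solution with a spectral gap (Definition \ref{def:nd}). This condition does not involve $Q,S,R$. Our hypothesis is the following.

\medskip
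\noindent{\bf(H2)} System \eqref{state} is stabilizable or nondegenerate.

\medskip
Under (H1) and (H2), the infinite-horizon problem has a unique overtaking optimal pair $(\bar X_\infty,\bar u_\infty)$ (Proposition \ref{prop:over}), and Theorem \ref{thm:main} gives
\begin{equation}\label{new}
\Err_T(s)\le
\begin{cases}
K\phi(s)\big(|x-x'|^2+\phi(T-s)^2|x|^2\big),&\mu<0,\\[1ex]
K\Big(|x-x'|^2+\dfrac{1+s}{(1+T)(1+T-s)}\,|x|^2\Big),&\mu=0,\\[2ex]
Ke^{\mu s}\big(|x-x'|^2+e^{-2\delta(T-s)}|x|^2\big),&\mu>0 .
\end{cases}
\end{equation}
Here $\phi$ is the exact mean-square decay rate of the optimal closed loop, and $\delta>0$ is explicit. The first line sharpens \eqref{old}. The other two lines are the main new estimates. The third is a relative estimate around a growing path, in the spirit of \cite{vN,Rad}. Theorem \ref{thm:exact} gives the exact asymptotics of the error when $\mu\ge0$ is smaller than the spectral gap, which always includes the case $\mu=0$.

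Theorem \ref{thm:gen} shows that, for all $n,m,m_0$, hypothesis (H2) holds for every $(A,B,C,D)$ outside a proper algebraic set. Thus stabilizability can be deleted from the turnpike theorem for almost every system, provided that \eqref{old} is replaced by \eqref{new}. Some exceptional set is unavoidable (Examples \ref{ex:blow} and \ref{ex:osc}). Nondegeneracy forces each $D(i)$ to be injective, so non-stabilizable systems with $D=0$ are not covered.

As in \cite{SWY,MWY}, we pass from convergence of the gains to convergence of the trajectories. The difficulty here is that the Riccati solution is unbounded. Studying an order-preserving flow through a nonlinear eigenvector is a familiar idea from nonlinear Perron--Frobenius theory \cite{LN}, and contraction properties of stochastic Riccati flows were studied in \cite{GQ}. We use no theorem from these sources, and our eigenvector may lie on the boundary of the cone.

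Section \ref{sec:gen} introduces the growth rate and nondegeneracy. Section \ref{sec:cost} describes the value function and solves the infinite-horizon problem. The turnpike estimates are proved in Section \ref{sec:main} and the genericity theorem in Section \ref{sec:generic}. Section \ref{sec:con} lists what remains open.

\section{General Considerations}\label{sec:gen}

\subsection{It\^o's formula and the growth rate}

Let $\mathbb H$ be the space of maps from $\cM$ to the symmetric $n\times n$ matrices. Products and inequalities are understood regime by regime. We write $M_i=M(i)$ and $|M|=\max_i\|M_i\|$, with the operator norm. Along a trajectory, maps on $\cM$ are evaluated at the current regime. For $M\ge0$ we put $|X|_M^2=\ip{MX}{X}$; in particular $|x|_M^2=\ip{M_ix}{x}$ for the initial pair $(x,i)$. The letter $K$ denotes constants independent of times, horizons, initial pairs and controls.

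For a \emph{gain} $\Th:\cM\to\R^{m\times n}$ and $M\in\mathbb H$, let $A^\Th=A+B\Th$, $C^\Th=C+D\Th$, $\Lambda[M]_i=\sum_j\lambda_{ij}M_j$, and
\[
\cL_\Th M=\Lambda[M]+MA^\Th+(A^\Th)^\top M+(C^\Th)^\top MC^\Th,\qquad
\cN_\Th M=B^\top M+D^\top MC^\Th .
\]
Every control can be written as $u=\Th X+v$ with $v\in\mathscr U$. For a $C^1$ function $M(\cdot)$ with values in $\mathbb H$, It\^o's formula with switching gives, for a.e.\ $s$,
\begin{equation}\label{ito}
\frac{d}{ds}\E\ip{MX}{X}=\E\big[\ip{(\dot M+\cL_\Th M)X}{X}+2\ip{(\cN_\Th M)X}{v}+\ip{MDv}{Dv}\big].
\end{equation}
In particular, if $v=0$ on $[r,s]$ and $M\in\mathbb H$, then
\begin{equation}\label{semi}
\E\ip{MX(s)}{X(s)}=\E\ip{(e^{(s-r)\cL_\Th}M)X(r)}{X(r)}.
\end{equation}
So $e^{s\cL_\Th}$ preserves order, and its norm is $|e^{s\cL_\Th}I|$. Define
\[
\sigma(\Th)=\max\{\operatorname{Re}z: z\text{ is an eigenvalue of }\cL_\Th\},\qquad
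\mu=\inf_\Th\sigma(\Th)\in[-\infty,\infty).
\]
By \eqref{semi}, the closed loop of $\Th$ is mean-square stable if and only if $\sigma(\Th)<0$. Hence the system is stabilizable if and only if $\mu<0$. We shall use Lyapunov's criterion
\begin{equation}\label{lyap}
M\ge0,\quad \cL_\Th M<\beta M\quad\Longrightarrow\quad\sigma(\Th)<\beta .
\end{equation}
It holds because $\cL_\Th M-\beta M\le-\e I$ implies $\e\int_0^\infty e^{s(\cL_\Th-\beta)}I\,ds\le M$.

\subsection{Nondegenerate systems}

\begin{definition}\label{def:nd}
System \eqref{state} is \emph{nondegenerate} if there are a gain $\Th_*$, an element $\Pi\ge0$ of $\mathbb H$, and $\beta\in\R$ such that
\begin{itemize}
\item[(N1)] $\cL_{\Th_*}\Pi=\beta\Pi$, \ $\cN_{\Th_*}\Pi=0$, \ and $D^\top\Pi D>0$;
\item[(N2)] $\beta$ is an algebraically simple eigenvalue of $\cL_{\Th_*}$, and all other eigenvalues have real part smaller than $\beta$.
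\end{itemize}
\end{definition}

The matrices $\Pi_i$ may be singular. For a nondegenerate system, let $\gamma\in(0,\infty]$ be the distance from $\beta$ to the real parts of the other eigenvalues. By (N2), there is a linear functional $\rho$ on $\mathbb H$ with $\rho(\Pi)=1$ and $\rho\circ\cL_{\Th_*}=\beta\rho$ such that, for each $\gamma'<\gamma$,
\begin{equation}\label{gap}
\big|e^{s(\cL_{\Th_*}-\beta)}M-\rho(M)\Pi\big|\le Ke^{-\gamma's}|M|,\qquad s\ge0 .
\end{equation}
Since the semigroup preserves order, so does $\rho$. As $\rho(\Pi)=1$, it follows that $\rho(M)>0$ whenever $M>0$.

\begin{lemma}\label{lem:state}
Let the system be nondegenerate. Then $\beta=\mu$, and under any control $u=\Th_*X+v$,
\begin{align}
e^{-\mu s}\E|X(s)|_\Pi^2&=|x|_\Pi^2+\int_0^se^{-\mu r}\E|Dv(r)|_\Pi^2\,dr,\label{energy}\\
e^{-\mu s}\E|X(s)|^2&\le K\Big(|x|^2+\int_0^se^{-\mu r}\E|v(r)|^2dr\Big).\label{full}
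\end{align}
\end{lemma}

\begin{proof}
Formula \eqref{ito} and (N1) give \eqref{energy} with $\beta$ in place of $\mu$. Therefore $e^{s\cL_\Th}\Pi\ge e^{\beta s}\Pi$, and so $\sigma(\Th)\ge\beta$, for every $\Th$. By (N2), $\sigma(\Th_*)=\beta$. Hence $\beta=\mu$.

Write $\cL=\cL_{\Th_*}$. By \eqref{gap}, we can fix $\tau>0$ with $e^{\tau(\cL-\mu)}I\le\rho(I)\Pi+\frac12I$. Then $M=\int_0^\tau e^{r(\cL-\mu)}I\,dr$ is positive definite and satisfies $(\cL-\mu)M\le\rho(I)\Pi-\frac12I$. Let $f(s)=e^{-\mu s}\E|X(s)|_M^2$. By \eqref{ito} and Young's inequality, for some $\e>0$,
\[
f'(s)\le-\e f(s)+Ke^{-\mu s}\E|X(s)|_\Pi^2+Ke^{-\mu s}\E|v(s)|^2 .
\]
By \eqref{energy}, the middle term is bounded by a multiple of the bracket in \eqref{full}, which is nondecreasing in $s$. Integration gives \eqref{full}.
\end{proof}

\section{Value Function and the Infinite-Horizon Cost}\label{sec:cost}

Assume (H1). For $P\ge0$ in $\mathbb H$, define
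\[
\Th[P]=-(R+D^\top PD)^{-1}(\cN_0P+S),\qquad
F(P)=\cL_0P+Q-\Th[P]^\top(R+D^\top PD)\Th[P].
\]
Put $S^\Th=S+R\Th$ and $Q^\Th=Q+S^\top\Th+\Th^\top S+\Th^\top R\Th$, and note that $Q^\Th>0$. Completion of squares shows that for every gain $\Th$,
\begin{align}
\Th[P]-\Th&=-(R+D^\top PD)^{-1}(\cN_\Th P+S^\Th),\label{gain}\\
F(P)&=\cL_\Th P+Q^\Th-(\Th[P]-\Th)^\top(R+D^\top PD)(\Th[P]-\Th).\label{square}
\end{align}

We recall the standard solution of Problem (LQ)$_T$; see \cite{ZLX} and \cite[Section 4]{MWY}. The Riccati equation $\dot P=F(P)$, $P(0)=0$, has a unique solution $P(\tau)\ge0$, $\tau\in[0,\infty)$. The optimal value is $|x|^2_{P(T)}$, and the optimal control is
\[
\bar u_T(s)=\Th[P(T-s)]\bar X_T(s).
\]
We always use this version of $\bar u_T$. Since the running cost is nonnegative, $P(\cdot)$ is nondecreasing, and dynamic programming gives
\begin{equation}\label{dp}
|x|^2_{P(T)}\ge\E|\bar X_T(\tau)|^2_{P(T-\tau)},\qquad0\le\tau\le T .
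\end{equation}

Suppose that $\mu<0$. The cost of a stabilizing gain bounds $P(\cdot)$, so $P(\tau)$ increases to a limit $P_\infty$ with $F(P_\infty)=0$. Put $\Th_\infty=\Th[P_\infty]$. By \eqref{gain}, \eqref{square} and \eqref{lyap},
\begin{equation}\label{are}
\cL_{\Th_\infty}P_\infty+Q^{\Th_\infty}=0,\qquad
\cN_{\Th_\infty}P_\infty+S^{\Th_\infty}=0,\qquad\sigma(\Th_\infty)<0 .
\end{equation}
Suppose instead that $\mu\ge0$ and the system is nondegenerate. Then we put
\[
\Th_\infty=\Th_*,\qquad\theta(\tau)=\int_0^\tau e^{\mu r}dr .
\]
In this case (H1) and \eqref{energy} give a constant $c_0>0$ such that
\begin{equation}\label{lower}
J_T(x,i;u)\ge c_0\int_0^T\E|X(s)|_\Pi^2ds\ge c_0\theta(T)|x|_\Pi^2 .
\end{equation}
So every control has infinite total cost when $\Pi_ix\ne0$.

In both cases, $(\bar X_\infty,\bar u_\infty)$ denotes the closed-loop pair with $\bar u_\infty=\Th_\infty\bar X_\infty$. We abbreviate $\cL=\cL_{\Th_\infty}$, $\cN=\cN_{\Th_\infty}$, $\widehat Q=Q^{\Th_\infty}$ and $\widehat S=S^{\Th_\infty}$.

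To compare infinite costs we use the classical overtaking criterion \cite{CHL}. A control $\bar u\in\mathscr U$ is \emph{overtaking optimal} at $(x,i)$ if
\[
\liminf_{T\to\infty}\big[J_T(x,i;u)-J_T(x,i;\bar u)\big]\ge0\qquad\text{for all }u\in\mathscr U .
\]

\begin{proposition}\label{prop:over}
Under {\rm(H1)} and {\rm(H2)}, $\bar u_\infty$ is the unique overtaking optimal control at every initial pair. If $\mu<0$, it is the unique minimizer of $J_\infty$. If $\mu\ge0$, then for every control $u=\Th_\infty X+v$,
\begin{equation}\label{renorm}
\lim_{T\to\infty}\frac{J_T(x,i;u)}{\theta(T)}=\rho(\widehat Q)\Big(|x|_\Pi^2+\int_0^\infty e^{-\mu r}\E|Dv|_\Pi^2\,dr\Big)\in[0,\infty].
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu<0$. By \eqref{ito} and \eqref{are},
\[
J_T(x,i;u)=|x|^2_{P_\infty}-\E|X(T)|^2_{P_\infty}+\E\int_0^T\ip{(R+D^\top P_\infty D)v}{v}ds .
\]
If $J_\infty(x,i;u)<\infty$, then $\E|X(T)|^2\to0$ along a sequence. Since $J_T\uparrow J_\infty$, the assertions follow.

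Let $\mu\ge0$, and denote the bracket in \eqref{renorm} by $b$. If $b=\infty$, then \eqref{renorm} follows from \eqref{energy} and the first inequality in \eqref{lower}. If $v=0$ after some time $\tau$, then \eqref{semi}, \eqref{gap} and \eqref{energy} show that the expected running cost at time $s$ is $e^{\mu s}(\rho(\widehat Q)b+o(1))$. This again gives \eqref{renorm}.

For general $v$ with $b<\infty$, note that $J_T^{1/2}$ is a seminorm in $(x,v)$. By \eqref{full}, the cost associated with $(0,v\mathbf 1_{(\tau,\infty)})$ is at most
\[
K\big(\theta(T)+e^{\mu T}\big)\int_\tau^\infty e^{-\mu r}\E|v|^2dr .
\]
The integral tends to $0$ as $\tau\to\infty$, because $D^\top\Pi D>0$. Also $e^{\mu T}=1+\mu\theta(T)$. So \eqref{renorm} follows from the previous case by letting $T\to\infty$ and then $\tau\to\infty$.

Finally, $u\ne\bar u_\infty$ means $v\ne0$. In that case \eqref{renorm} gives $J_T(x,i;u)-J_T(x,i;\bar u_\infty)\to\infty$.
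\end{proof}

\section{Main Results}\label{sec:main}

We first fix the rates. If $\mu<0$, let $\sigma=\sigma(\Th_\infty)$, and let $\ell+1$ be the largest size of a Jordan block of $\cL$ whose eigenvalue has real part $\sigma$. Then
\[
\phi(s)=(1+s)^\ell e^{\sigma s}
\]
is comparable with the norm of $e^{s\cL}$. If $\mu>0$, fix any $\delta$ with $0<\delta\le\mu$ and $\delta<\gamma$; constants may depend on this choice. If $\mu=0$, put $\delta=0$. Let
\[
\omega(\tau)=\phi(\tau)\ \ \text{if }\mu<0,\qquad
\omega(\tau)=(1+\tau)^{-1}\ \ \text{if }\mu=0,\qquad
\omega(\tau)=e^{-\delta\tau}\ \ \text{if }\mu>0 .
\]
For $\mu\ge0$ write $\cP M=M-\rho(M)\Pi$. If $0\le\mu<\gamma$, then \eqref{gap} allows us to define
\begin{equation}\label{Gamma}
H=\int_0^\infty e^{s\cL}\cP\widehat Q\,ds,\qquad\Gamma=\cN H+\widehat S .
\end{equation}

\begin{lemma}\label{lem:ric}
Let {\rm(H1)} and {\rm(H2)} hold, and put $\Delta(\tau)=\Th[P(\tau)]-\Th_\infty$.
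\begin{itemize}
\item[\rm(i)] $|\Delta(\tau)|\le K\omega(\tau)$ for all $\tau\ge0$.
\item[\rm(ii)] If $\mu\ge0$, then $P(\tau)/\theta(\tau)\to p\Pi$ for some $p>0$. If $\mu=0$, then $p=\rho(\widehat Q)$.
\item[\rm(iii)] If $0\le\mu<\gamma$, then $\theta(\tau)\Delta(\tau)\to-(pD^\top\Pi D)^{-1}\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $G=\Delta^\top(R+D^\top PD)\Delta\ge0$. By \eqref{square},
\begin{equation}\label{ode}
\dot P=\cL P+\widehat Q-G .
\end{equation}

\emph{Step 1. The case $\mu<0$.} Let $M=P_\infty-P$. By \eqref{gain} and \eqref{are}, we have $|\Delta|\le K|M|$ and $\dot M=\cL M+G$, with $|G|\le K|M|^2$. Since $M\to0$ and $\sigma<0$, linearized stability shows that $M$ decays exponentially. Let $y=|M|/\phi$. Variation of constants and the inequality $\phi(\tau-r)\le e^{-\sigma r}\phi(\tau)$ give
\[
y(\tau)\le K+K\int_0^\tau(1+r)^\ell|M(r)|\,y(r)\,dr .
\]
By Gronwall's inequality $y$ is bounded, which proves (i) in this case. From now on $\mu\ge0$.

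\smallskip
\emph{Step 2. A two-sided comparison.} From \eqref{ode},
\begin{equation}\label{upper}
P(r+\tau)\le e^{\tau\cL}P(r)+\int_0^\tau e^{s\cL}\widehat Q\,ds .
\end{equation}
Together with \eqref{gap} and \eqref{lower}, this shows that $Z(\tau)=P(\tau)/\theta(\tau)$ satisfies $c_0\Pi\le Z(\tau)\le KI$. Let $\mathcal O$ be the set of limit points of $Z(\tau)$ as $\tau\to\infty$. For $Z\in\mathcal O$, put
\[
c(Z)=\max\{c:Z\ge c\Pi\},\qquad\text{so that}\qquad c_0\le c(Z)\le\rho(Z)\le K .
\]
We claim that there is $\kappa\in(0,1)$ with the following property. For all $Z\in\mathcal O$ and $\tau>0$ there is $Z'\in\mathcal O$ such that
\begin{equation}\label{sandwich}
c(Z')\Pi+\kappa\,e^{\tau(\cL-\mu)}\big(Z'-c(Z')\Pi\big)\le Z\le e^{\tau(\cL-\mu)}Z' .
\end{equation}

Choose $r_k\to\infty$ with $Z(r_k+\tau)\to Z$ and $Z(r_k)\to Z'$. We have $\theta(r_k)\to\infty$ and $\theta(r_k+\tau)/\theta(r_k)\to e^{\mu\tau}$. So \eqref{upper} gives the right inequality.

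For the left one, let $c=c(Z')$, $M=Z'-c\Pi$ and $\eta_k=|Z(r_k)-Z'|$. Note that $0\le M\le KI$. Let $(X,\Th_\infty X+v)$ be the optimal pair for the horizon $r_k+\tau$, started at $(x,i)$. Let $X^0$ be the closed-loop state of $\Th_\infty$ from the same point, and put
\[
a=\int_0^\tau e^{\mu(\tau-s)}\E|Dv|_\Pi^2\,ds .
\]
Apply \eqref{full} to $X$ and to $X-X^0$, and use $D^\top\Pi D>0$. This gives a constant $K_1$, independent of $Z,\tau,k$, such that
\[
\E|X(\tau)|^2\le K_1(e^{\mu\tau}|x|^2+a),\qquad\E|X(\tau)-X^0(\tau)|_M^2\le K_1a .
\]
By \eqref{semi}, the second bound yields
\begin{equation}\label{key}
|x|^2_{e^{\tau\cL}M}=\E|X^0(\tau)|_M^2\le2\E|X(\tau)|_M^2+2K_1a .
\end{equation}
Set $\kappa=\min\{1/2,\,c_0/(4K_1)\}$. For $k$ so large that $K_1\eta_k\le c_0/2$, we obtain from \eqref{dp}, \eqref{energy} and \eqref{key} that
\begin{align*}
\frac{|x|^2_{P(r_k+\tau)}}{\theta(r_k)}
&\ge c\,\E|X(\tau)|_\Pi^2+\E|X(\tau)|_M^2-\eta_k\E|X(\tau)|^2\\
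&\ge ce^{\mu\tau}|x|_\Pi^2+\frac{c_0}{2}a+\E|X(\tau)|_M^2-K_1\eta_ke^{\mu\tau}|x|^2\\
&\ge ce^{\mu\tau}|x|_\Pi^2+\kappa|x|^2_{e^{\tau\cL}M}-K_1\eta_ke^{\mu\tau}|x|^2 .
\end{align*}
Letting $k\to\infty$ proves \eqref{sandwich}.

\smallskip
\emph{Step 3. All limit points are multiples of $\Pi$.} Let $d=\sup_{Z\in\mathcal O}[\rho(Z)-c(Z)]$, which is finite. Fix $Z\in\mathcal O$. In \eqref{sandwich}, let $\tau\to\infty$ along a sequence for which $c(Z')\to c$ and $\rho(Z')\to z$. Then $0\le z-c\le d$, and by \eqref{gap},
\[
[c+\kappa(z-c)]\Pi\le Z\le z\Pi .
\]
Consequently $\rho(Z)-c(Z)\le(1-\kappa)(z-c)\le(1-\kappa)d$. Taking the supremum over $Z$ gives $d=0$. Thus $z=c$ and $Z=z\Pi$. It follows that
\[
Y(\tau):=\cP P(\tau)=o(\theta(\tau)).
\]

\emph{Step 4. The rates.} By (N1), $\cN P=\cN Y$. By \eqref{lower} and (N1), $R+D^\top PD\ge K^{-1}(1+\theta)I$. So \eqref{gain} gives
\begin{equation}\label{DG}
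|\Delta|\le K\frac{1+|Y|}{1+\theta},\qquad|G|\le K\frac{(1+|Y|)^2}{1+\theta}=\e(\tau)(1+|Y|),
\end{equation}
where $\e(\tau)\to0$ by Step 3. Applying $\cP$ and $\rho$ to \eqref{ode}, we find
\begin{equation}\label{split}
Y(\tau)=\int_0^\tau e^{(\tau-r)\cL}\cP\big(\widehat Q-G(r)\big)dr,\qquad
\rho(P(\tau))=\int_0^\tau e^{\mu(\tau-r)}\rho\big(\widehat Q-G(r)\big)dr .
\end{equation}
Take $\gamma'\in(\delta,\gamma)$ and put $y(\tau)=e^{-(\mu-\delta)\tau}(1+|Y(\tau)|)$. Since $\delta\le\mu$, \eqref{gap} gives
\[
y(\tau)\le1+K\int_0^\tau e^{-(\gamma'-\delta)(\tau-r)}\big(1+\e(r)y(r)\big)dr .
\]
Split the integral at a time after which $K\e(r)\le(\gamma'-\delta)/2$. This gives $\sup_{[0,\tau]}y\le K+\frac12\sup_{[0,\tau]}y$. So $y$ is bounded, and (i) follows from \eqref{DG}.

If $\mu=0$, then $G\to0$, and \eqref{split} gives $\rho(P(\tau))/\tau\to\rho(\widehat Q)$. If $\mu>0$, then $|G(r)|\le Ke^{(\mu-2\delta)r}$, so $\rho(P(\tau))/\theta(\tau)$ converges by \eqref{split}. The limit is at least $c_0$. With Step 3, this proves (ii).

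If $\mu<\gamma$, we may take $\delta=\mu$. Then $Y$ is bounded and $G\to0$, so $Y(\tau)\to H$ by \eqref{split}. Now (iii) follows from \eqref{gain} and (ii).
\end{proof}

\begin{theorem}\label{thm:main}
Let {\rm(H1)} and {\rm(H2)} hold. Let $(\bar X_T,\bar u_T)$ be the optimal pair of Problem {\rm(LQ)$_T$} at $(x,i)$, and let $(\bar X_\infty,\bar u_\infty)$ be the overtaking optimal pair at $(x',i)$. There is $K$, independent of $T,s,x,x',i$, such that for $0\le s\le T$:
\begin{itemize}
\item[\rm(i)] if $\mu<0$, then $\Err_T(s)\le K\phi(s)\big(|x-x'|^2+\phi(T-s)^2|x|^2\big)$;
\item[\rm(ii)] if $\mu=0$, then $\Err_T(s)\le K\Big(|x-x'|^2+\dfrac{1+s}{(1+T)(1+T-s)}|x|^2\Big)$;
\item[\rm(iii)] if $\mu>0$, then $\Err_T(s)\le Ke^{\mu s}\big(|x-x'|^2+e^{-2\delta(T-s)}|x|^2\big)$.
\end{itemize}
In cases {\rm(ii)} and {\rm(iii)}, the pair $(\bar X_\infty,\bar u_\infty)$ does not depend on $Q,S,R$.
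\end{theorem}

\begin{proof}
Put $v(s)=\Delta(T-s)\bar X_T(s)$ and $\xi=\bar X_T-\bar X_\infty$. Both $X=\bar X_T$ and $X=\xi$ solve \eqref{state} with the control $\Th_\infty X+v$, and $\xi(0)=x-x'$. Moreover $\bar u_T-\bar u_\infty=\Th_\infty\xi+v$. Hence
\begin{equation}\label{red}
\Err_T(s)\le K\E|\xi(s)|^2+K\E|v(s)|^2,\qquad|v(s)|\le K\omega(T-s)|\bar X_T(s)|,
\end{equation}
by Lemma \ref{lem:ric}(i).

Let $\mu\ge0$. Since $\omega$ is square integrable, \eqref{full} and Gronwall's inequality give $\E|\bar X_T(s)|^2\le Ke^{\mu s}|x|^2$. Now apply \eqref{full} to $\xi$ to get
\[
\Err_T(s)\le Ke^{\mu s}\Big(|x-x'|^2+\omega(T-s)^2|x|^2+|x|^2\int_0^s\omega(T-r)^2dr\Big).
\]
For $\mu>0$ this is (iii). For $\mu=0$ the integral equals $s/[(1+T)(1+T-s)]$, and (ii) follows because $1+T\le(1+s)(1+T-s)$. In both cases $\Th_\infty=\Th_*$, which is defined without reference to the weights.

Let $\mu<0$. For $X\in\{\bar X_T,\xi\}$, put $y=\E|X|^2/\phi$ and $w=\E|v|^2/\phi$. Use \eqref{ito} with $M(r)=e^{(s-r)\cL}I$, together with $\phi(s-r)\phi(r)\le(1+s-r)^\ell\phi(s)$. We get
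\begin{equation}\label{volt}
y(s)\le K|X(0)|^2+K\int_0^s(1+s-r)^\ell\big(\sqrt{y(r)w(r)}+w(r)\big)dr .
\end{equation}
For $X=\bar X_T$, the integrand is at most $K(1+T-r)^\ell\phi(T-r)y(r)$. So Gronwall's inequality gives $y\le K|x|^2$. Therefore, for $r\le s$,
\[
w(r)\le K\phi(T-r)^2|x|^2\le K\phi(T-s)^2\phi(s-r)^2|x|^2 .
\]
Now take $X=\xi$ and let $y^*=\sup_{[0,s]}y$. Using \eqref{volt} at every time in $[0,s]$, we obtain
\[
y^*\le K|x-x'|^2+K\phi(T-s)|x|\sqrt{y^*}+K\phi(T-s)^2|x|^2 .
\]
Young's inequality and \eqref{red} give (i).
\end{proof}

For $x=x'$, integration of these bounds gives $\int_0^T\Err_T(s)ds\le K\phi(T)|x|^2$ if $\mu<0$, and $\int_0^T\Err_T(s)ds\le K\log(1+T)|x|^2$ if $\mu=0$. If $\mu>0$, the reference state itself grows, since $\E|\bar X_\infty(s)|_\Pi^2=e^{\mu s}|x|_\Pi^2$. Part (iii) says that the error relative to this growth is exponentially small away from the terminal time.

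The next theorem shows that (ii) has the right order, and that so does (iii) when $\gamma>\mu$.

\begin{theorem}\label{thm:exact}
Let {\rm(H1)} hold, let the system be nondegenerate with $0\le\mu<\gamma$, and fix $x=x'$ and $i$. Put $\varkappa=p^{-2}\rho\big(\Gamma^\top(D^\top\Pi D)^{-1}\Gamma\big)$. As $s\to\infty$ and $T-s\to\infty$,
\[
\E|\bar X_T(s)-\bar X_\infty(s)|_\Pi^2=\big(\varkappa|x|_\Pi^2+o(1)\big)\times
\begin{cases}
\dfrac{s}{T(T-s)},&\mu=0,\\[2ex]
\dfrac\mu2\,e^{\mu s-2\mu(T-s)},&\mu>0 .
\end{cases}
\]
Moreover, $\varkappa>0$ for all weights satisfying {\rm(H1)} outside a proper linear subspace.
\end{theorem}

\begin{proof}
Let $M(\tau)=\theta(\tau)^2\Delta(\tau)^\top D^\top\Pi D\Delta(\tau)$. By Lemma \ref{lem:ric}(iii), $M(\tau)$ converges to some $M_\infty$ with $\rho(M_\infty)=\varkappa$. Identity \eqref{energy}, applied to $\xi=\bar X_T-\bar X_\infty$, reads
\[
e^{-\mu s}\E|\xi(s)|_\Pi^2=\int_0^s\frac{h_T(r)}{\theta(T-r)^2}\,dr,\qquad h_T(r)=e^{-\mu r}\E|\bar X_T(r)|^2_{M(T-r)} .
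\]
The functions $h_T$ are uniformly bounded. By Theorem \ref{thm:main}, $e^{-\mu r}\E|\xi(r)|^2\to0$ uniformly as $T-r\to\infty$. With \eqref{semi} and \eqref{gap}, this gives $h_T(r)\to\varkappa|x|_\Pi^2$ as $r\to\infty$ and $T-r\to\infty$.

The weight $\theta(T-r)^{-2}$ increases in $r$. So a fixed interval $[0,L]$ carries at most the fraction $L/s$ of its mass on $[0,s]$. The integral is therefore $(\varkappa|x|_\Pi^2+o(1))\int_0^s\theta(T-r)^{-2}dr$, and evaluating this gives the formula.

The map $(Q,S,R)\mapsto(\widehat Q,\widehat S,R)$ is a linear bijection. So by \eqref{Gamma}, $\Gamma$ is a surjective linear function of the weights. The quadratic form $\Gamma\mapsto\rho(\Gamma^\top(D^\top\Pi D)^{-1}\Gamma)$ is nonnegative. It is not identically zero, since $\rho(I)>0$ and $I$ is a finite sum of elements $\Gamma^\top(D^\top\Pi D)^{-1}\Gamma$. Its zero set is thus a proper subspace.
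\end{proof}

Suppose that $\varkappa|x|_\Pi^2>0$ and take $s=\vartheta T$ with $0<\vartheta<1$. If $\mu=0$, the error has exact order $1/T$, so no exponential estimate is possible. If $0<\mu<\gamma$, the absolute error tends to $0$ for $\vartheta<2/3$ and to $\infty$ for $\vartheta>2/3$.

\begin{example}
Let $n=m=1$ and $D_i\ne0$ for all $i$. With $\Th_*=-(B+DC)/D^2$, we have $\cN_{\Th_*}=0$ and
\[
\cL_{\Th_*}=(\lambda_{ij})+\diag\big(2A_i+C_i^2-(B_i+D_iC_i)^2/D_i^2\big).
\]
By the Perron--Frobenius theorem, every such system is nondegenerate.

For instance, take one regime, $dX=(aX+u)ds+u\,dW$, $Q=R=1$ and $S=0$. Then $\mu=2a-1$, $\Th_*=-1$ and $\gamma=\infty$, and we may take $\Pi=1$. At $a=\frac12$ we find $p=2$ and $\Gamma=-1$. Hence $T\,\E|\bar X_T(T/2)-\bar X_\infty(T/2)|^2\to x^2/4$.
\end{example}

\begin{example}
The estimate in Theorem \ref{thm:main}(i) cannot be improved in general. For $dX=u\,ds$, $Q=R=1$ and $S=0$, we have $\phi(s)=e^{-2s}$. With $x=x'=1$,
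\[
\bar u_T(s)-\bar u_\infty(s)=e^{-T}\frac{\cosh s}{\cosh T}.
\]
The square of this is comparable with $\phi(s)\phi(T-s)^2$, uniformly in $0\le s\le T$.
\end{example}

\section{Genericity of the Hypothesis}\label{sec:generic}

Fix $n,m,m_0$ and the generator. We identify a system with the point $(A,B,C,D)\in\R^N$, where $N=m_0(2n^2+2nm)$.

\begin{theorem}\label{thm:gen}
There is a proper real algebraic subset $\mathscr Z\subset\R^N$ such that every system outside $\mathscr Z$ either has $\mu=-\infty$ or is nondegenerate. The set $\mathscr Z$ is invariant under the shifts $A\mapsto A+aI$, $a\in\R$. In particular, on an open dense set of systems of full Lebesgue measure, Proposition \ref{prop:over} and Theorem \ref{thm:main} hold for all weights satisfying {\rm(H1)}.
\end{theorem}

\begin{proof}
Let $\mathscr B$ be the set of systems that have $\mu>-\infty$ and are not nondegenerate, and let $\mathscr Z$ be its Zariski closure. A shift adds $2a$ to each $\cL_\Th$ and leaves $\cN_\Th$ unchanged. So $\mathscr B$ and $\mathscr Z$ are invariant.

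We use the following facts on semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}. Semialgebraic maps do not raise dimension, and Zariski closure preserves it. The dimension of a set is at most that of its image plus the largest dimension of a fibre. It thus suffices to cover $\mathscr B$ by finitely many semialgebraic sets of dimension less than $N$. Consider a system with $\mu>-\infty$.

\smallskip
\emph{Step 1. A candidate for $\Pi$.} For $\beta>\mu$, replacing $A$ by $A-\frac\beta2I$ gives a stabilizable system. Apply \eqref{are} to it with $Q=I$, $R=I$ and $S=0$. We obtain $P_\beta\ge0$ and $\Th_\beta=-(I+D^\top P_\beta D)^{-1}\cN_0P_\beta$ such that
\begin{equation}\label{disc}
\cL_{\Th_\beta}P_\beta-\beta P_\beta=-I-\Th_\beta^\top\Th_\beta,\qquad\sigma(\Th_\beta)<\beta .
\end{equation}
As $\beta\downarrow\mu$ we have $|P_\beta|\to\infty$. Otherwise a limit point of $(P_\beta,\Th_\beta)$ would, by \eqref{lyap}, give a gain $\Th$ with $\sigma(\Th)<\mu$.

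Put $\e_\beta=1/|P_\beta|$, $\Pi_\beta=\e_\beta P_\beta$ and $R_\beta=\e_\beta I+D^\top\Pi_\beta D$. Along a sequence, $\Pi_\beta\to\Pi\ge0$ with $|\Pi|=1$. Equation \eqref{disc} can be rewritten as
\begin{equation}\label{norm}
\cL_0\Pi_\beta-\beta\Pi_\beta+\e_\beta I=(\cN_0\Pi_\beta)^\top R_\beta^{-1}(\cN_0\Pi_\beta).
\end{equation}
Take Schur complements and pass to the limit. We find that in each regime the matrix
\[
\mathcal G=\begin{pmatrix}\cL_0\Pi-\mu\Pi&(\cN_0\Pi)^\top\\ \cN_0\Pi&D^\top\Pi D\end{pmatrix}
\]
is positive semidefinite and has rank at most $m$.

Let $V_i=\ker\Pi_i$ and $V=\bigcap_iV_i$. Denote their dimensions by $k_i$ and $k$, and put $r_i=n-k_i$ and $r=n-k$. Then $1\le r\le\sum_ir_i$. On $V_i\times\R^m$, the quadratic form of $\mathcal G_i$ equals
\[
|C_ix+D_iu|^2_{\Pi_i}+\sum_{j\ne i}\lambda_{ij}|x|^2_{\Pi_j}.
\]
Since the rates are positive, $\ker\mathcal G_i\cap(V_i\times\R^m)$ is the space
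\[
E_i=\{(x,u)\in V\times\R^m:\ C_ix+D_iu\in V_i\}.
\]
For $(x,u)\in E_i$, the first block row of $\mathcal G_i$ gives $\Pi_i(A_ix+B_iu)=0$. Also $\dim\ker\mathcal G_i\ge n$. Hence
\begin{equation}\label{geom}
d_i:=\dim E_i\ge k_i,\qquad A_ix+B_iu\in V_i\quad\text{for all }(x,u)\in E_i .
\end{equation}

\emph{Step 2. If $D_i^\top\Pi_iD_i$ is singular, then $D_iu\in V$ for some $u\ne0$.} In this step all matrices are taken in regime $i$ unless indicated otherwise. Let $\eta_\beta^2$, with $\eta_\beta>0$, be the smallest eigenvalue of $R_\beta$, and let $u_\beta$ be a corresponding unit eigenvector. Then $\eta_\beta\to0$. Put $x_\beta=Du_\beta$ and $O_\beta=\eta_\beta R_\beta^{-1/2}$, so that $\|O_\beta\|\le1$. Along a subsequence, $u_\beta\to u$ and $O_\beta\to O$.

We have $|\Pi_\beta^{1/2}x_\beta|\le\eta_\beta$, so $x:=Du\in V_i$. Also $\|\Pi_\beta^{1/2}DR_\beta^{-1/2}\|\le1$, which gives $\Pi DO=0$. Thus $(0,Ow)\in E_i$ for every $w\in\R^m$, and \eqref{geom} gives $\Pi BO=0$. Therefore
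\[
\big|R_\beta^{-1/2}(B^\top\Pi_\beta+D^\top\Pi_\beta C)x_\beta\big|
\le\|\Pi_\beta^{1/2}BO_\beta\|+|\Pi_\beta^{1/2}Cx_\beta|\longrightarrow|Cx|_{\Pi_i}.
\]
Evaluate the quadratic forms in \eqref{norm} at $x_\beta$ and pass to the limit. The result is
\[
|Cx|^2_{\Pi_i}+\sum_{j\ne i}\lambda_{ij}|x|^2_{\Pi_j}\le|Cx|^2_{\Pi_i}.
\]
Hence $x\in V$.

\smallskip
\emph{Step 3. The situation of Step 2 is exceptional.} Fix an index $i_0$ and integers $k,k_i,d_i$ with $1\le r\le\sum r_i$ and $d_i\ge k_i$. Consider all tuples formed by a system and subspaces $V\subset V_i$ of these dimensions, such that \eqref{geom} holds and the map $\R^m\to\R^n/V$ induced by $D_{i_0}$ is not injective. These tuples form a semialgebraic set, whose dimension we now bound.

The subspaces depend on $kr+\sum_i(k_i-k)r_i$ parameters. Given them, the condition on $D_{i_0}$ has codimension at least $\chi$, where $\chi=1$ if $r\ge m$ and $\chi=0$ otherwise. Given also $(C,D)$, the spaces $E_i$ are determined, and \eqref{geom} imposes $d_ir_i$ independent linear equations on $(A_i,B_i)$. So the dimension is at most
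\[
N-k\Big(\sum_ir_i-r\Big)-\sum_i(d_i-k_i)r_i-\chi .
\]
If $r\ge m$, this is less than $N$. If $r<m$, the definition of $E_i$ gives $d_i\ge k+m-r_i>k_i$ for every $i$. Since some $r_i$ is positive, the dimension is again less than $N$.

\smallskip
\emph{Step 4. The spectral gap.} It remains to treat systems for which $D^\top\Pi D>0$ in every regime. Then $\Th_\beta=-R_\beta^{-1}\cN_0\Pi_\beta$ converges to $\Th_*=-(D^\top\Pi D)^{-1}\cN_0\Pi$. By \eqref{disc}, (N1) holds with $\beta=\mu$, and $\sigma(\Th_*)\le\mu$.

Let $z_1,z_2,\dots$ be the eigenvalues of $\cL_{\Th_*}-\mu$, counted with algebraic multiplicity. Put
\[
\Psi=\prod_{a<b}(z_a+z_b).
\]
This is a polynomial in the entries of $\cL_{\Th_*}-\mu$. If (N2) fails, then $0$ is a multiple eigenvalue or there is a conjugate pair on the imaginary axis. In either case $\Psi=0$.

We parametrize the solutions of (N1). Write $A^*=A^{\Th_*}$ and $C^*=C^{\Th_*}$. Testing $\cL_{\Th_*}\Pi=\mu\Pi$ against $x\in V_i$ gives
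\[
|C_i^*x|^2_{\Pi_i}+\sum_{j\ne i}\lambda_{ij}|x|^2_{\Pi_j}=0 .
\]
So all the $V_i$ equal $V$, and $C_i^*V\subset V$. Applying the same equation to $x\in V$ then gives $A_i^*V\subset V$. Also $m\le r$, because $D^\top\Pi D>0$.

After one of finitely many permutations of the coordinates, $V=\{(Uy,y):y\in\R^k\}$ for some $U\in\R^{r\times k}$. In the basis formed by the columns of $\left(\begin{smallmatrix}I&U\\0&I\end{smallmatrix}\right)$,
\[
\Pi_i=\begin{pmatrix}\pi_i&0\\0&0\end{pmatrix},\qquad
A_i^*=\begin{pmatrix}a_i&0\\ *&*\end{pmatrix},\qquad
C_i^*=\begin{pmatrix}c_i&0\\ *&*\end{pmatrix},\qquad\pi_i>0 .
\]
Let $B_i'$ and $D_i'$ denote the first $r$ rows of $B_i$ and $D_i$ in this basis. The two equations in (N1) become
\[
\pi_ia_i+a_i^\top\pi_i=\mu\pi_i-\Lambda[\pi]_i-c_i^\top\pi_ic_i,\qquad B_i'=-\pi_i^{-1}c_i^\top\pi_iD_i' .
\]
Rescale $\Pi$ so that $\tr\pi_1=r$. The free parameters are $U$, the pair $(\pi,\mu)$, and in each regime the following: $\Th_*$, $D$, the last $k$ rows of $B$, the three free blocks of $C^*$, the last $k$ rows of $A^*$, and the skew part of $\pi_ia_i$. Their number is
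\begin{align*}
&kr+m_0\tfrac{r(r+1)}2+m_0\Big(2nm+km+2(n^2-kr)-\tfrac{r(r+1)}2\Big)\\
&\qquad=N+k\big(r+m_0(m-2r)\big)\le N .
\end{align*}
They range over a convex open subset of an affine space. The system and $\Psi$ are rational functions of them, defined on all of this set. If $\Psi$ is not identically zero, its zero set has dimension less than $N$, and so does the corresponding set of systems. Hence it suffices to find one parameter value with $\Psi\ne0$.

Take $U=0$, $\mu=0$ and $\pi_i=I_r$. In all regimes let
\[
A^*=\diag(0,-\tfrac12,\dots,-\tfrac12),\qquad
C^*e_j=\begin{cases}e_{j-1},&2\le j\le r,\\0,&\text{otherwise},\end{cases}
\]
where $(e_j)$ is the standard basis. These choices satisfy the equation for $a_i$. The operator $\cL_{\Th_*}$ is the Kronecker sum of $(\lambda_{ij})$ and the map $M\mapsto MA^*+A^*M+(C^*)^\top MC^*$. The latter is triangular in the entries of $M$, with eigenvalues $A^*_{jj}+A^*_{ll}$, $j\le l$. Each of the two summands therefore has $0$ as a simple eigenvalue, and its other eigenvalues have negative real part. The same is then true of $\cL_{\Th_*}$, and so $\Psi\ne0$.
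\end{proof}

\begin{remark}
If $m\le n$, all three cases of Theorem \ref{thm:main} occur on almost every line $\{(A+aI,B,C,D):a\in\R\}$. Indeed, if every $D_i$ is injective, then
\[
\cL_\Th I=A^\Th+(A^\Th)^\top+(C^\Th)^\top C^\Th\ge-KI
\]
uniformly in $\Th$, and locally uniformly in the coefficients. So $\mu\ge-K$ is finite. The shift changes $\mu$ to $\mu+2a$ and preserves nondegeneracy. This also shows that the non-stabilizable systems have nonempty interior. If $m>n$, no system is nondegenerate, and Theorem \ref{thm:gen} says that generic systems have $\mu=-\infty$.
\end{remark}

The last two examples have one regime, $R=1$ and $S=0$. In both, $\bar u_T(0)$ has no limit for some $x$. So no estimate of the form \eqref{new} can hold, whatever the reference pair.

\begin{example}\label{ex:blow}
Let $\dot X_1=X_1$, $\dot X_2=X_1+u$ and $Q=I$. Here $D=0$, so (N1) fails. The Riccati equation gives $P_{22}(\tau)=\tanh\tau$ and
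\[
\dot P_{12}=(1-P_{22})P_{12}+P_{22}\ge\tanh\tau .
\]
For $x=e_1$ we get $\bar u_T(0)=-P_{12}(T)\to-\infty$.
\end{example}

\begin{example}\label{ex:osc}
Let $n=3$, $m=1$, and
\[
A=\begin{pmatrix}\frac12&-1&0\\1&\frac12&0\\0&0&0\end{pmatrix},\qquad B=0,\qquad C=e_1e_3^\top,\qquad D=e_2,\qquad Q=\diag(3,1,1).
\]
Then (N1) holds with $\Pi=I$, $\Th_*=0$ and $\beta=1$. But $\cL_0$ also has the eigenvalues $1\pm2\sqrt{-1}$, so (N2) fails. The upper left $2\times2$ block of $P$ solves a linear equation, which gives
\[
P_{12}(\tau)=-\int_0^\tau e^r\sin2r\,dr,\qquad P_{22}(\tau)=\int_0^\tau e^r(2-\cos2r)\,dr .
\]
For $x=e_3$, the control $\bar u_T(0)=-P_{12}(T)/(1+P_{22}(T))$ has a positive upper limit and a negative lower limit.
\end{example}

\section{Concluding Remarks}\label{sec:con}

For homogeneous LQ problems with positive definite weights, and for coefficients outside a proper algebraic set, stabilizability determines the form of the turnpike estimate but is not needed for a turnpike to exist. The estimate is exponential for $\mu<0$, algebraic for $\mu=0$, and exponential relative to the growth of the state for $\mu>0$.

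Three questions remain. We have shown that (H2) is sufficient and generic, but we have not characterized the systems in $\mathscr Z$ that have a turnpike; this includes the non-stabilizable systems with $D=0$. When $0<\gamma\le\mu$, we have not determined whether the range $\delta<\gamma$ is optimal. Finally, non-homogeneous terms and indefinite weights are not treated here.

\end{document}
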